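# Convergence and worst-case complexity of a restarted three-term vector conjugate gradient method without a lower bound on the step lengths

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang, Gao and He proved that their restarted three-term vector conjugate gradient method with a diagonal variable metric has a $K$-critical accumulation point if the ordering cone is polyhedral, the level set is bounded, and the Jacobian is Lipschitz continuous. Their complexity bound also requires step lengths bounded away from zero. We analyse the unchanged method with arbitrary Wolfe steps. On a bounded level set, a $K$-critical accumulation point exists for every $C^1$ objective, and the cone need not be polyhedral. If the Jacobian is Lipschitz continuous, a criticality tolerance $\tau$ is reached in $O(\tau^{-3})$ iterations. For polyhedral cones this improves to $O(\tau^{-2})$ if the objective is also semialgebraic, and to $O(\tau^{-2-\delta})$ for every $\delta>0$ if it is $C^\infty$. For parameters $\rho<1/2$ and $\eta\le1$, the exponent 2 is attained on a bounded family of polynomial problems with four variables and three objectives. If, in addition, the metric is fixed at the identity, the exponent 3 is attained for each $\nu\ge2$ on a $C^\nu$-bounded family of biobjective problems with $2\nu+4$ variables.

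**Keywords:** nonconvex vector optimization; conjugate gradient method; Wolfe line search; global convergence; worst-case complexity; semialgebraic functions

**Mathematics Subject Classification:** 65K05, 90C26, 90C29, 90C60

## 1. Introduction

Decisions that involve several competing criteria lead to the problem

$$\min_K F(x),\qquad x\in\mathbb R^n. \tag{1.1}$$

Here $F:\mathbb R^n\to\mathbb R^m$ is continuously differentiable, and the ordering cone $K\subset\mathbb R^m$ is closed, convex and pointed, with nonempty interior. Without convexity, a descent method can only be expected to find $K$-critical points. We ask when it does so, and how many iterations it needs.

The steepest descent method [2] reaches a criticality tolerance $\tau$ in $O(\tau^{-2})$ iterations when the Jacobian is Lipschitz continuous [3]. Conjugate gradient methods for (1.1) were introduced by Lucambio Pérez and Prudente [4], whose treatment of the PRP+ and HS+ parameters extends that of Gilbert and Nocedal [5]. These analyses, like the recent ones in [6, 7], show that the criticality measure has limit inferior zero, without a rate. Rates are known for methods designed to keep the search direction short. Examples are the scalar restarted method of [8] and the multiobjective method of Liu et al. [9], which has complexity $O(\tau^{-2})$.

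The method DVM-R3TCG of Zhang, Gao and He [1] guarantees sufficient descent, but it does not bound the ratio between the lengths of the search direction and the steepest descent direction. For a polyhedral cone, a bounded level set and a Lipschitz Jacobian, [1, Theorems 4.2 and 4.3] provide a $K$-critical accumulation point. The bound $O(\tau^{-2})$ in [1, Theorem 4.5] needs the further hypothesis $\alpha_k\ge\underline\alpha>0$, which the Wolfe conditions do not enforce.

This paper makes three contributions. None of them changes the method or assumes a lower bound on $\alpha_k$.

(1) On a bounded level set, the convergence theorem holds for all $F$ and $K$ allowed in (1.1). It comes with an iteration bound in terms of the modulus of continuity of the Jacobian, which is $O(\tau^{-3})$ in the Lipschitz case (Theorem 4.1).

(2) If moreover $K$ is polyhedral, the bound is $O(\tau^{-2})$ for semialgebraic $F$ with a Lipschitz Jacobian, and $O(\tau^{-2-(n-1)/(\nu-1)})$ for $F\in C^\nu$, $\nu\ge2$ (Theorem 4.2). The bounds in (1) and (2) also hold for the vector PRP+ and HS+ methods under sufficient descent.

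(3) Let $\rho<1/2$ and $\eta\le1$, as in the experiments of [1]. Then the worst case over a bounded class of polynomial problems is exactly of order $\tau^{-2}$ (Theorem 5.1). With the metric fixed at the identity, the worst case over a bounded class of $C^\nu$ problems in dimension $2\nu+4$ is exactly of order $\tau^{-3}$ (Theorem 5.2). In both results the hard problem depends on $\tau$.

The upper bounds start from the observation of [5] that long search directions turn slowly. We combine it with the classical bound on the length of a curve by its total curvature [10], and with a Sard-type estimate for ordered chains of nearly critical values. The use of Taylor polynomials to count nearly critical values is due to Yomdin [11], and tame geometry was applied to rates of the scalar gradient method by Josz [12]. Our chain estimate borrows the extraction of rapidly growing subsequences from Ramsey theory (see [13]) and logarithmic coordinates from [14].

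The lower bounds adapt the slow orbits of conjugate gradients started with a wrong direction [15]; see [16] for a related construction. Here a second objective keeps the method on such an orbit. We also use a function of Whitney's type [17].

Section 2 collects preliminaries, and Section 3 recalls the method. Section 4 proves convergence and the upper bounds. Section 5 constructs the worst-case examples, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Cone order and the descent function

Write $a\preceq_K b$ if $b-a\in K$. Let $Z$ be a compact set of unit vectors whose convex conic hull is the dual cone $K^*$. When $K$ is polyhedral, we take $Z$ finite, as in [1]. Define

$$H(x,d):=\max_{\lambda\in Z}\langle\lambda,JF(x)d\rangle .$$

A point $x$ is $K$-critical if and only if $H(x,\cdot)\ge0$. The function $H(x,\cdot)$ is sublinear, and

$$|H(x,d)-H(y,d)|\le\|JF(x)-JF(y)\|\,\|d\|. \tag{2.1}$$

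### 2.2. The metric criticality measure

For $U\succ0$, let $v(x;U)$ and $\theta(x;U)$ be the minimizer and the minimum value of $H(x,d)+\frac12d^TUd$. Put

$$\gamma(x;U):=\max\{-H(x,d)\mid d^TUd\le1\}.$$

This function vanishes exactly at the $K$-critical points. Minimizing along rays shows that $v=v(x;U)$ satisfies

$$-H(x,v)=v^TUv=-2\theta(x;U)=\gamma(x;U)^2. \tag{2.2}$$

**Lemma 2.1.** *If $m_LI\preceq U,V\preceq m_UI$ with $m_L>0$, then*

(1) $\sqrt{m_L}\,\gamma(x;U)\le\gamma(x;I)\le\sqrt{m_U}\,\gamma(x;U)$ *and* $\gamma(x;I)\le\|JF(x)\|$;

(2) $|\gamma(x;U)-\gamma(y;U)|\le\|JF(x)-JF(y)\|/\sqrt{m_L}$;

(3) $\gamma(x;V)\le(1+\|U-V\|/m_L)\,\gamma(x;U)$.

*Proof.* Parts (1) and (2) follow from the homogeneity of $H(x,\cdot)$, the eigenvalue bounds and (2.1). For (3), note that $d^TVd\le1$ implies $d^TUd\le1+\|U-V\|/m_L$. □

### 2.3. Vector Wolfe line search

Fix $0<\rho<\sigma<1$ and $e\in\operatorname{int}K$ with $\langle\lambda,e\rangle\le1$ on $Z$. Put $c_e:=\min_{\lambda\in Z}\langle\lambda,e\rangle>0$. The Wolfe conditions for $x_{k+1}=x_k+\alpha_kd_k$, $\alpha_k>0$, are

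$$F(x_{k+1})\preceq_K F(x_k)-\rho\Delta_ke,\qquad \Delta_k:=-\alpha_kH(x_k,d_k), \tag{2.3}$$

$$H(x_{k+1},d_k)\ge\sigma H(x_k,d_k). \tag{2.4}$$

The strong conditions also require $H(x_{k+1},d_k)\le-\sigma H(x_k,d_k)$. If $F$ is bounded below in the cone order on

$$\mathcal L:=\{x\mid F(x)\preceq_KF(x_0)\},$$

then such steps exist whenever $x_k\in\mathcal L$ and $H(x_k,d_k)<0$, whether or not $K$ is polyhedral [6, Proposition 2.3].

### 2.4. Semialgebraic and definable sets

We use two standard facts.

(T1) A set defined by a first-order formula from semialgebraic data is a Boolean combination of finitely many polynomial sign conditions (Tarski–Seidenberg; see [18]).

(T2) The real exponential field $\mathbb R_{\exp}$ is o-minimal [19], that is, its definable subsets of $\mathbb R$ are finite unions of points and intervals. Consequently [18], definable families of nonempty sets have definable selections, definable functions on an interval are $C^1$ outside a finite set, and the finite members of a definable family have bounded cardinality.

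A *semialgebraic family* is a family of $C^1$ maps $f^\pi:\mathbb R^n\to\mathbb R^q$ for which $\{(\pi,x,f^\pi(x))\}$ is semialgebraic. Examples are a single semialgebraic $C^1$ map, and all polynomial maps of degree at most a given number.

## 3. Algorithm description

The parameters of DVM-R3TCG [1, Algorithm 3.1] satisfy $\mu>\frac12$, $\widehat\mu,\xi\in(0,1)$, $\eta,\psi,\omega>0$, $0\le\zeta_k\le\bar\zeta<1-\widehat\mu$ and $0<m_L\le1\le m_U$. A unit vector $\lambda^0\in\operatorname{int}K^*$ is also fixed. We take the stopping tolerance to be zero.

**Algorithm 3.1.**

**Step 0.** Choose $x_0$, and set $U_0=I$ and $k=0$.

**Step 1.** Let $p_k=v(x_k;U_k)$, $\gamma_k=\gamma(x_k;U_k)$ and $a_k=\gamma_k^2$. Stop if $\gamma_k=0$.

**Step 2.** If $k=0$, let $d_0=p_0$. Otherwise compute

$$N_k=a_k+\frac{\gamma_k}{2\gamma_{k-1}}\big[H(x_k,p_{k-1})-a_{k-1}\big],\qquad S_k=\max\{H(x_k,d_{k-1}),0\},$$

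$$W_k=\max\{\eta\gamma_k\gamma_{k-1},\ a_{k-1},\ H(x_k,d_{k-1})-H(x_{k-1},d_{k-1}),\ -H(x_{k-1},d_{k-1})\}.$$

With $\beta_k=N_k/W_k$ and $r_k=\zeta_kS_k/W_k$, let

$$\widetilde d_k=\begin{cases}(1-r_k)p_k+|\beta_k|d_{k-1},&|\beta_k|S_k\le\widehat\mu a_k,\\[2pt] \Big(1+\dfrac{\xi a_k}{\max\{a_k,\psi\|p_k\|\}}\Big)p_k,&\text{otherwise.}\end{cases} \tag{3.1}$$

Put $\chi=1-1/(2\mu)$. Accept $d_k=\widetilde d_k$ if $H(x_k,\widetilde d_k)\le-\chi a_k$. If not, let

$$d_k=p_k-\frac{a_k}{2\mu\max\{H(x_k,-\widetilde d_k),\psi\|\widetilde d_k\|\}}\,\widetilde d_k. \tag{3.2}$$

**Step 3.** Choose any $\alpha_k$ satisfying (2.3)–(2.4). Let $s_k=\alpha_kd_k$ and $x_{k+1}=x_k+s_k$.

**Step 4.** With $y_k=(JF(x_{k+1})-JF(x_k))^T\lambda^0$, let $U_{k+1}$ be the diagonal matrix with entries

$$u_{k+1,i}=\Pi_{[m_L,m_U]}\Big(\frac{s_{k,i}y_{k,i}+\omega u_{k,i}}{s_{k,i}^2+\omega}\Big), \tag{3.3}$$

where $\Pi$ denotes projection. Increase $k$ by one and go to Step 1.

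The second case of (3.1) is written in the reduced form derived after (3.8) in [1].

**Proposition 3.1** ([1, Proposition 3.1]). *Every search direction satisfies $H(x_k,d_k)\le-\chi\gamma_k^2$.*

*Proof.* We repeat the induction to show that it does not need a finite $Z$. The case $k=0$ is (2.2). For $k\ge1$ we have $W_k>S_k$, so $0\le r_k\le\bar\zeta$. In the first case of (3.1), sublinearity gives $H(x_k,\widetilde d_k)\le-(1-\bar\zeta-\widehat\mu)a_k<0$. Hence $\widetilde d_k\ne0$ in both cases. If (3.2) is used, sublinearity gives $H(x_k,d_k)\le-a_k+a_k/(2\mu)$. □

We study

$$T_\tau:=\inf\{k\mid\gamma_k\le\tau\}.$$

By (2.2), $\|p_k\|\le\gamma_k/\sqrt{m_L}$ and $|\theta(x_k;U_k)|=\gamma_k^2/2$. The counts used in [1] therefore satisfy $T^p_\tau\le T_{\sqrt{m_L}\tau}$ and $T^\theta_\varepsilon=T_{\sqrt{2\varepsilon}}$.

## 4. Global convergence

**Assumption 4.1.** On $\mathcal L$, the map $F$ is bounded below in the cone order, and $JF$ is bounded and uniformly continuous.

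If $\mathcal L$ is bounded, then it is compact, and the assumption holds for every $C^1$ map $F$.

By (2.3), all iterates lie in $\mathcal L$, and

$$\rho c_e\sum_{l=j}^{k-1}\Delta_l\le\langle\lambda,F(x_j)-F(x_k)\rangle,\qquad j<k,\ \lambda\in Z. \tag{4.1}$$

In particular, $\sum_k\Delta_k$ is bounded independently of the run. By Lemma 2.1, there is a constant $G\ge1$ with $\gamma(x;U_k)\le G$ on $\mathcal L$.

Fix a continuous, concave, strictly increasing function $\varpi$ with $\varpi(0)=0$, $\varpi(t)\ge t$, and

$$\|JF(x)-JF(y)\|\le\varpi(\|x-y\|),\qquad x,y\in\mathcal L.$$

One may add $t$ to the least concave majorant of the modulus of continuity. When $JF$ is Lipschitz continuous on $\mathcal L$, we take $\varpi$ linear.

Below, $C$ denotes constants that depend only on the parameters of the method, on $\varpi$ and $G$, and on the bound for $\sum_k\Delta_k$. When $\mathcal L$ is assumed bounded, they may also depend on a bound for its diameter. They never depend on $\tau$ or on the choice of Wolfe steps.

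### 4.1. Length and turning of the path

Put $w_k:=\gamma_k/\|d_k\|$ and $z_k:=d_k/\|d_k\|$. Since $\chi\gamma_k^2\le-H(x_k,d_k)\le\sqrt{m_U}\,\gamma_k\|d_k\|$, we have

$$w_0=1,\qquad w_k\le\bar w:=\sqrt{m_U}/\chi .$$

**Lemma 4.1.** *Under Assumption 4.1, there is a constant $C_1$ such that, whenever $\gamma_k,\gamma_{k+1}>0$,*

$$\|z_{k+1}-z_k\|\le C_1w_{k+1},\qquad w_k\le C_1\frac{\varpi(\|s_k\|)}{\gamma_k}\,w_{k+1}. \tag{4.2}$$

*Proof.* Write $\varpi_k=\varpi(\|s_k\|)$. The projection in (3.3) is nonexpansive, so

$$|u_{k+1,i}-u_{k,i}|\le\frac{|s_{k,i}|\,|y_{k,i}-u_{k,i}s_{k,i}|}{s_{k,i}^2+\omega}\le\frac{(1+m_U)\varpi_k}{2\sqrt\omega}.$$

Lemma 2.1 now gives $|\gamma_{k+1}-\gamma_k|\le C\varpi_k$. Moreover,

$$N_{k+1}=\gamma_{k+1}(\gamma_{k+1}-\gamma_k)+\frac{\gamma_{k+1}}{2\gamma_k}\big[H(x_{k+1},p_k)-H(x_k,p_k)\big].$$

By (2.1), $|N_{k+1}|\le C\gamma_{k+1}\varpi_k$. Since $W_{k+1}\ge\gamma_k^2$, we can write

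$$d_{k+1}=c+b\,d_k,\qquad\|c\|\le C\gamma_{k+1},\qquad0\le b\le C\gamma_{k+1}\varpi_k/\gamma_k^2. \tag{4.3}$$

Indeed, if the first candidate in (3.1) is used and accepted, take $b=|\beta_{k+1}|$. In all other cases take $b=0$, since then $\|d_{k+1}\|\le2\|p_{k+1}\|+a_{k+1}/(2\mu\psi)\le C\gamma_{k+1}$.

Because $b\ge0$, we have $\|z_{k+1}-z_k\|\le2\|c\|/\|d_{k+1}\|$, which is the first estimate. Next, (4.3) gives

$$\frac1{w_{k+1}}\le C+C\frac{\varpi_k}{\gamma_kw_k}.$$

By (2.4), (2.1) and Proposition 3.1, $(1-\sigma)\chi\gamma_k^2\le\varpi_k\|d_k\|$. Thus $\varpi_k/(\gamma_kw_k)\ge(1-\sigma)\chi$, and the constant term can be absorbed into the second one. □

Define

$$\ell(t):=\varpi^{-1}\Big(\frac t{2C_1}\Big),\qquad R_N:=\max_{k\le N}\|x_k-x_0\|,\qquad V_N:=\sum_{k<N}\min\Big\{1,\frac{\Delta_k}{\gamma_k\ell(\gamma_k)}\Big\}.$$

**Proposition 4.1.** *Under Assumption 4.1, if $\gamma_k>\tau>0$ for $0\le k\le N$, then*

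$$N\le C+C\,\frac{R_N}{\ell(\tau)}\,(1+V_N). \tag{4.4}$$

*Proof.* By (4.2) and the concavity of $\varpi$,

$$w_k\le\tfrac12w_{k+1}\max\{1,\|s_k\|/\ell(\gamma_k)\},\qquad k<N. \tag{4.5}$$

Take logarithms, use $\log\max\{1,t\}\le t$, and sum. This bounds the length of the path from below:

$$N\log2\le\log\bar w+\frac1{\ell(\tau)}\sum_{k<N}\|s_k\|. \tag{4.6}$$

We next bound its turning. If $\|s_k\|\le\ell(\gamma_k)$, then $w_k\le w_{k+1}/2$ by (4.5). Otherwise $\Delta_k\ge\chi\gamma_kw_k\|s_k\|\ge\chi\gamma_k\ell(\gamma_k)w_k$. In both cases,

$$w_k\le\tfrac12w_{k+1}+\min\Big\{\bar w,\frac{\Delta_k}{\chi\gamma_k\ell(\gamma_k)}\Big\}.$$

Summing and using $w_N\le\bar w$, we obtain $\sum_{k<N}w_k\le C(1+V_N)$.

Finally, $\|s_k\|=\langle x_{k+1}-x_k,z_k\rangle$. Summation by parts and (4.2) give

$$\sum_{k<N}\|s_k\|=\langle x_N-x_0,z_{N-1}\rangle-\sum_{k=1}^{N-1}\langle x_k-x_0,z_k-z_{k-1}\rangle\le CR_N(1+V_N).$$

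Substituting this into (4.6) proves (4.4). □

**Theorem 4.1.** *Let $F$ and $K$ be as in (1.1).*

(1) *Under Assumption 4.1, every infinite run with $\liminf_NR_N/N=0$ satisfies $\liminf_k\|p_k\|=0$.*

(2) *If $\mathcal L$ is bounded, every infinite run has a $K$-critical accumulation point, and every run satisfies*

$$T_\tau\le\frac C{\tau\,\ell(\tau)^2},\qquad0<\tau\le1.$$

*In particular, $T_\tau\le C\tau^{-3}$ if $JF$ is also Lipschitz continuous on $\mathcal L$.*

*Proof.* If $\gamma_k>\tau$ for $k\le N$, then $V_N\le C/(\tau\ell(\tau))$ by (4.1).

Suppose that $\liminf_k\|p_k\|>0$. Then some $\tau>0$ satisfies $\gamma_k>\tau$ for all $k$, and (4.4) forces $\liminf_NR_N/N>0$. This proves (1).

If $\mathcal L$ is bounded, so is $R_N$, and (4.4) gives the bound on $T_\tau$. For an infinite run, part (1), Lemma 2.1 and compactness yield a convergent subsequence along which $\gamma(x_k;I)\to0$. Its limit is $K$-critical, since $\gamma(\cdot;I)$ is continuous. In the Lipschitz case $\ell$ is linear. □

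### 4.2. Chains of nearly critical points

The estimate of $V_N$ above allows the whole decrease of $F$ to occur at nearly critical points. The next lemma limits this decrease for semialgebraic maps. For $f=(f_1,\dots,f_q)$, put

$$\gamma_f(x):=\max_{\|d\|\le1}\min_i\langle\nabla f_i(x),d\rangle .$$

If $Z=\{\lambda^1,\dots,\lambda^q\}$ and $f_i=\langle\lambda^i,F\rangle$, then $\gamma_f=\gamma(\cdot;I)$.

**Lemma 4.2.** *For every semialgebraic family there are constants $M$ and $C_2$ with the following property. Let $f$ belong to the family, and let $x^0,\dots,x^M$ lie in a coordinate cube of side $\varrho$. If*

$$\gamma_f(x^j)\le\tau\quad(0\le j\le M),\qquad f_i(x^{j+1})-f_i(x^j)\ge\delta>0\quad(1\le i\le q,\ 0\le j<M),$$

*then $\delta\le C_2\tau\varrho$.*

*Proof.* Let $\Sigma$ be the set of points of the cube at which $\gamma_f\le\tau$. We shall find a short curve in $\Sigma$ along which every $f_i$ gains a fixed fraction of $\delta$.

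*Step 1: convex cells.* Given $o\in\mathbb R^q$, signs $\varsigma_i\in\{\pm1\}$ and $\Lambda\ge1$, put $g_i=\varsigma_i(f_i-o_i)$ and

$$\mathcal V=\{y\in(0,\infty)^q\mid\text{some }x\in\Sigma\text{ satisfies }y_i/\Lambda\le g_i(x)\le\Lambda y_i\text{ for all }i\}.$$

Apply (T1), treating $f$, the cube, $\tau$, $o$, $\varsigma$ and $\Lambda$ as parameters. Membership in $\mathcal V$ is then decided by the signs of at most $P$ polynomials in $y$, each with at most $J$ monomials. The numbers $P$ and $J\ge2$ depend only on the family, and not on $\Lambda$. We may therefore set $S=PJ^2$ and $\Lambda=J^{S+1}$.

Use the coordinates $Y=\log y$. For two distinct nonzero monomials of one polynomial, the set where the ratio of their absolute values lies in $[1/J,J]$ is a slab

$$|c+\langle a,Y\rangle|\le\log J,\qquad a\in\mathbb Z^q\setminus\{0\}.$$

There are at most $S$ slabs. Choosing a side of each one divides the complement of their union into at most $2^S$ convex cells. On a cell, each nonzero polynomial has a fixed monomial that dominates the sum of the others, so its sign is constant. Hence a cell that meets $\log\mathcal V$ is contained in it.

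Each slab cuts the lines parallel to some coordinate axis in intervals of length at most $2\log J$. It thus covers at most a fraction $1/(S+1)$ of any coordinate cube of side $2\log\Lambda$. Every such cube therefore meets a cell.

*Step 2: lifting segments.* Let $Y(t)$, $0\le t\le1$, be an affinely parametrized segment in $\log\mathcal V$. By (T2) we can select $x(t)\in\Sigma$ with

$$|\log g_i(x(t))-Y_i(t)|\le\log\Lambda\qquad\text{for all }i, \tag{4.7}$$

definably in $t$, the endpoints and all the parameters.

Outside a finite set of values of $t$, the curve is $C^1$, the signs of the coordinates of $x'(t)$ are locally constant, and so is the least index that minimizes $(f_i\circ x)'(t)$. By (T2), this exceptional set has fewer than $P'$ elements, where $P'$ depends only on the family.

Choose an interval $[t_0,t_1]$ of length $1/(2P')$ that avoids it, and let $i_*$ be the minimizing index there. Since $x(t)\in\Sigma$, we have $(f_{i_*}\circ x)'\le\tau\|x'\|$. Each coordinate of $x(t)$ is monotone on the interval, so

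$$f_{i_*}(x(t_1))-f_{i_*}(x(t_0))\le n\varrho\tau. \tag{4.8}$$

*Step 3: a rapidly varying subsequence.* Set $\Theta=\Lambda^2(2\Lambda^2)^{2P'}$. Colour each triple $j<k<l$ by the set of indices $i$ for which

$$f_i(x^l)-f_i(x^k)\ge f_i(x^k)-f_i(x^j).$$

By Ramsey's theorem, if $M$ is large enough, there is a monochromatic subsequence of any prescribed length. For $i$ in its colour, let $\varsigma_i=1$ and let $o_i$ be the value of $f_i$ at its first point. For the other $i$, let $\varsigma_i=-1$ and let $o_i$ be the value at its last point.

At the interior points of the subsequence we have $g_i\ge\delta$, and $g_i^{\varsigma_i}$ at least doubles from one point to the next. Keep every $\lceil\log_2\Theta\rceil$-th interior point. For an $M$ depending only on the family, this leaves $2^S+1$ points, and every $\varsigma_i\log g_i$ increases by at least $\log\Theta$ between consecutive ones.

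*Step 4: conclusion.* For each of these points $x$, the cube of side $2\log\Lambda$ centred at $\log g(x)$ lies in $\log\mathcal V$ and meets a cell. Two of the cubes meet the same cell. By convexity, $\log\mathcal V$ contains a segment with

$$\varsigma_i\big(Y_i(1)-Y_i(0)\big)\ge\log(\Theta/\Lambda^2),\qquad Y_i(t)\ge\log(\delta/\Lambda)\qquad\text{for all }i.$$

Lift it as in Step 2. By (4.7), $g_i(x(t))\ge\delta/\Lambda^2$ and

$$\varsigma_i\log\frac{g_i(x(t_1))}{g_i(x(t_0))}\ge\frac{\log(\Theta/\Lambda^2)}{2P'}-2\log\Lambda=\log2.$$

For either sign $\varsigma_i$, it follows that $f_i(x(t_1))-f_i(x(t_0))\ge\delta/\Lambda^2$. Comparison with (4.8) gives $\delta\le n\Lambda^2\tau\varrho$. □

### 4.3. Semialgebraic and smooth problems

**Theorem 4.2.** *Let $K$ be polyhedral and $\mathcal L$ bounded. The following bounds hold for every run and all $0<\tau\le1$.*

(1) *If $F$ is semialgebraic and $JF$ is Lipschitz continuous on $\mathcal L$, then $T_\tau\le C\tau^{-2}$.*

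(2) *If $F\in C^\nu$ for an integer $\nu\ge2$, then $T_\tau\le C\tau^{-\min\{3,\;2+(n-1)/(\nu-1)\}}$. In particular, $T_\tau=O(\tau^{-2-\delta})$ for every $\delta>0$ if $F\in C^\infty$.*

*The constants may also depend on $n$, on $F$ in (1), and on $\nu$ in (2). Over problems with $\mathcal L\subset[-B,B]^n$, the constant in (1) is uniform for polynomial maps with bounded degree and coefficients. The constant in (2) is uniform for maps with bounded $C^\nu$ norm on $[-B-1,B+1]^n$.*

*Proof.* In both cases $\ell$ is linear. Suppose that $\gamma_k>\tau$ for $k\le N$. For each $t=2^j\tau<G$, $j\ge0$, we estimate the contribution to $V_N$ of

$$I_t=\{k<N\mid t<\gamma_k\le2t\}.$$

Put $f_i=\langle\lambda^i,F\rangle$. In case (1), cover $\mathcal L$ by one cube of fixed side $\varrho\ge1$, and let $\widetilde f=f$. In case (2), cover it by at most $C\varrho^{-n}$ cubes of side $\varrho=(t/G)^{1/(\nu-1)}$. On each of them, let $\widetilde f$ be the Taylor polynomial of $f$ of degree $\nu-1$ at the centre. In both cases $t\le G\varrho$, the map $\widetilde f$ belongs to a fixed semialgebraic family, and on the cube

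$$|f_i-\widetilde f_i|\le Ct\varrho,\qquad\|\nabla f_i-\nabla\widetilde f_i\|\le Ct .$$

Fix a cube, and consider the indices $k\in I_t$ for which $x_k$ lies in it. Write $\Delta_{<k}=\sum_{l<k}\Delta_l$. For such indices $j<k$, Lemma 2.1 and (4.1) give

$$\gamma_{\widetilde f}(x_j),\ \gamma_{\widetilde f}(x_k)\le Ct,\qquad\widetilde f_i(x_j)-\widetilde f_i(x_k)\ge\rho c_e(\Delta_{<k}-\Delta_{<j})-Ct\varrho .$$

Apply Lemma 4.2 with the order reversed. For a suitable constant $C'$, there cannot be $M+1$ of these indices whose successive values $\Delta_{<k}$ differ by more than $C't\varrho$.

Proceeding greedily from the smallest index, we can thus split the indices into at most $M$ groups, in each of which $\Delta_{<k}$ varies by at most $C't\varrho$. Within a group, the numbers $\Delta_k$ other than the last one sum to at most $C't\varrho$. The last index contributes at most 1 to $V_N$. So the group contributes at most $1+C\varrho/t\le C\varrho/t$.

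Hence $I_t$ contributes at most $C/t$ in case (1), and at most $C\varrho^{1-n}/t$ in case (2). Summing the geometric series in $j$ gives

$$V_N\le C\tau^{-1}\qquad\text{and}\qquad V_N\le C\tau^{-1-(n-1)/(\nu-1)},$$

respectively. The bounds follow from (4.4) and Theorem 4.1.

For uniformity in (1), apply Lemma 4.2 to the family of all polynomial maps of the given degree bound. Every other constant in either case is controlled by $B$ and the stated bounds on $F$. □

**Remark 4.1.** Only $d_0=p_0$, sufficient descent, (4.3) and the Wolfe conditions were needed from the iteration. The vector PRP and HS parameters of [4], for which $U_k=I$, have numerator $H(x_k,p_{k+1})-H(x_{k+1},p_{k+1})$. Its absolute value is at most $\gamma_{k+1}\varpi(\|s_k\|)$. Under sufficient descent, their denominators $\gamma_k^2$ and $H(x_{k+1},d_k)-H(x_k,d_k)$ are at least a fixed multiple of $\gamma_k^2$. So Theorems 4.1 and 4.2 also hold for PRP+ and HS+ with sufficient descent and Wolfe steps.

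## 5. Worst-case examples

In this section $K=\mathbb R^m_+$, $Z$ is the standard basis, and

$$\rho<\tfrac12,\qquad\eta\le1.$$

The experiments in [1] use $\rho=\eta=10^{-4}$. All steps constructed below satisfy $H(x_{k+1},d_k)=0$, and hence the strong curvature condition for every $\sigma$. For (2.3), it suffices that every objective decreases by at least $\rho\Delta_k$.

We use two observations, valid when the metric is the identity. First, if $p$ is the negative gradient of one objective at $x$ and $H(x,p)=-\|p\|^2$, then $p=v(x;I)$. Indeed, for every $d$,

$$H(x,d)+\tfrac12\|d\|^2\ge-\langle p,d\rangle+\tfrac12\|d\|^2\ge-\tfrac12\|p\|^2.$$

Second, if $H(x_{k-1},d_{k-1})=-\gamma_{k-1}^2$ and $H(x_k,d_{k-1})=0$, then $S_k=r_k=0$ and

$$\widetilde d_k=p_k+|\beta_k|d_{k-1},\qquad\beta_k=\frac{\gamma_k^2+\frac{\gamma_k}{2\gamma_{k-1}}\big[H(x_k,p_{k-1})-\gamma_{k-1}^2\big]}{\max\{\eta\gamma_k\gamma_{k-1},\gamma_{k-1}^2\}}. \tag{5.1}$$

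This candidate is accepted whenever $H(x_k,\widetilde d_k)=-\gamma_k^2$.

### 5.1. A slow spiral

Identify $\mathbb R^4$ with $\mathbb C^2$, keeping the real inner product. Let $\varphi>0$ be small and $N=\lceil\varphi^{-2}\rceil$. Limits and $O(\cdot)$ refer to $\varphi\to0$, and $c$ denotes positive constants independent of $\varphi$.

By the intermediate value theorem, there is $b\in(\cos3\varphi,\cos\varphi)$ such that

$$\sum_{j\in\{1,3\}}A_j(b-\cos j\varphi)=0,\qquad A_j:=\varphi^{-2}|1-b\,\mathrm e^{\mathrm ij\varphi}|^2. \tag{5.2}$$

Then $A_j\to j^2$ and $(1-b)/\varphi^2\to41/10$. In particular, $b^N\ge c$. Put

$$X_k=b^k(\mathrm e^{\mathrm ik\varphi},\mathrm e^{3\mathrm ik\varphi}),\qquad A=\operatorname{Diag}(A_1,A_3),\qquad Q(x)=\tfrac12\langle x,Ax\rangle,\qquad Q_0=Q(X_0).$$

Note that $Q_0\to5$. For a number $\kappa>0$ chosen below, define the quartic polynomials

$$f_1=\tfrac12\varphi Q^2,\qquad f_2=f_1+\kappa g,\qquad g(u,v)=\operatorname{Im}(\bar u^3v).$$

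Until Lemma 5.1, $H$ refers to $(f_1,f_2)$. Let

$$P_k=-\nabla f_1(X_k)=-\varphi Q_0b^{2k}AX_k,\qquad D_k=\varphi^{-1}Q_0b^{2k}(X_{k+1}-X_k).$$

Uniformly in $k$,

$$\|P_k\|=(5\sqrt{82}+o(1))\,\varphi b^{3k},\qquad\|D_k\|=(5\sqrt{10}+o(1))\,b^{3k}.$$

The identity $X_{k+1}-X_k=b^2(X_k-X_{k-1})-\varphi^2AX_k$ and (5.2) give

$$D_k=P_k+b^4D_{k-1},\qquad\langle P_k,D_{k-1}\rangle=0. \tag{5.3}$$

At $X_k=(u,v)$ we have $g=0$, and for $t_1,t_3\in\mathbb C$,

$$\langle\nabla g(X_k),(t_1u,t_3v)\rangle=b^{4k}(\operatorname{Im}t_3-3\operatorname{Im}t_1).$$

Thus $\nabla g(X_k)$ is orthogonal to $P_k$. Its inner products with $D_k$ and $D_{k-1}$ are positive multiples of $\sin3\varphi-3\sin\varphi=-4\sin^3\varphi$, so they are negative, and they are $O(\varphi^2)$. With (5.3), this gives

$$H(X_k,P_k)=H(X_k,D_k)=-\|P_k\|^2,\qquad H(X_k,D_{k-1})=0. \tag{5.4}$$

On the other hand,

$$\langle\nabla g(X_k),P_{k-1}\rangle=\varphi Q_0b^{6k-3}(A_3\sin3\varphi-3A_1\sin\varphi)>0.$$

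After division by $\|P_{k-1}\|^2$, this number and $\langle\nabla f_1(X_k),P_{k-1}\rangle$ are independent of $k$. They tend to $12/205$ and $-1$, respectively. We can therefore choose $\kappa$, with $\kappa\to205/6$, so that

$$H(X_k,P_{k-1})=(1+2b-2b^3)\|P_{k-1}\|^2\qquad\text{for all }k\ge1. \tag{5.5}$$

It remains to lead the method onto the spiral. Let $z=D_1/\|D_1\|$, so that $z\to(\mathrm i,3\mathrm i)/\sqrt{10}$. Choose a unit vector $z^\perp$ orthogonal to $z$ with

$$z^\perp\to(-3\mathrm i,\mathrm i)/\sqrt{10}=\nabla g(1,1)/\sqrt{10}.$$

Define

$$E_0=\frac{z-2z^\perp}{\sqrt5},\qquad E_1=\frac{2z+z^\perp}{\sqrt5},\qquad x_1=X_2-6z,\qquad x_0=x_1-E_0.$$

The limits of $X_2$, $z$ and $z^\perp$ are mutually orthogonal, so $6<\|x_1\|<\|x_0\|<7$ for small $\varphi$. Put $\Gamma=\|P_2\|$, $h_*=H(X_2,E_1)$ and

$$\gamma_0=\frac{\sqrt5\,\Gamma(2\Gamma+h_*)}{4b^4\|D_1\|+\sqrt5\,\Gamma}. \tag{5.6}$$

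Then $h_*\to205\sqrt2/6$ and $\gamma_0/\Gamma\to41/24>1$.

**Lemma 5.1.** *Let $M_0$ be a sufficiently large constant and $\varphi$ sufficiently small. Let $F=(F_1,F_2)$ have the same values and Jacobians as $(f_1,f_2)$ at $X_2,\dots,X_N$, and let*

$$F_i(x_j)=(2-j)M_0\varphi,\qquad\nabla F_i(x_j)=-\gamma_0E_j\qquad(i=1,2;\ j=0,1). \tag{5.7}$$

*If $U_k=I$ throughout, then $x_0,x_1,X_2,\dots,X_N$ are the first iterates of a run with strong Wolfe steps. Moreover, $p_k=P_k$ and $d_k=D_k$ for $2\le k\le N$, and $\gamma_k\ge c\varphi$ for $0\le k\le N$.*

*Proof.* We have $d_0=p_0=\gamma_0E_0$, $p_1=\gamma_0E_1$ and $H(x_1,d_0)=0$. By (5.1), $\beta_1=\frac12$ and $d_1=\frac{\sqrt5}2\gamma_0z$, with $H(x_1,d_1)=-\gamma_0^2$.

This direction leads to $X_2$. There $p_2=P_2$ and $H(X_2,d_1)=0$, by (5.4). Since $\gamma_0>\Gamma$ and $\eta\le1$, formula (5.1) gives

$$\beta_2=\frac{\Gamma(2\Gamma+h_*-\gamma_0)}{2\gamma_0^2}>0.$$

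By (5.6), $\beta_2d_1=b^4D_1$. Hence $d_2=D_2$.

For $k\ge3$ we have $\|P_k\|=b^3\|P_{k-1}\|$, so (5.1) and (5.5) give $\beta_k=b^6+b^3(b-b^3)=b^4$. By (5.3) and (5.4), $d_k=D_k$ follows inductively.

We finally check (2.3). In the first two steps $\Delta_k=O(\varphi)$, and $f_i(X_2)=O(\varphi)$, so a large $M_0$ suffices. On the spiral, (5.2) gives $\Delta_k=2\varphi Q(X_k)^2(1-b^2)$. Both objectives decrease by

$$\tfrac12\varphi Q(X_k)^2(1-b^4)=\tfrac14(1+b^2)\Delta_k,$$

which exceeds $\rho\Delta_k$ for small $\varphi$. □

### 5.2. Polynomial problems

**Theorem 5.1.** *Let $K=\mathbb R^3_+$, and fix any admissible parameters with $\rho<1/2$ and $\eta\le1$. There are $B,c>0$ with the following property. For every sufficiently small $\tau$, there is a polynomial map $F:\mathbb R^4\to\mathbb R^3$ of degree at most 8 with coefficients bounded by $B$, a starting point with $\mathcal L\subset\{\|x\|\le7\}$, and a run with strong Wolfe steps for which*

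$$T_\tau\ge c\tau^{-2}.$$

*Proof.* The polynomial $\Xi(u,v)=|v|^2-|u|^2$ vanishes at every $X_k$. Its values at $x_0$ and $x_1$ have positive limits (both larger than 25).

Put $F_i=f_i+\Xi^2\Psi_i$ for $i=1,2$. This leaves the values and gradients on the spiral unchanged. Condition (5.7) prescribes bounded values and gradients of $\Psi_i$ at $x_0$ and $x_1$. Let $L_{i0}$ and $L_{i1}$ be the corresponding affine functions, and take

$$\Psi_i=L_{i0}+(3t^2-2t^3)(L_{i1}-L_{i0}),\qquad t=\langle x-x_0,E_0\rangle .$$

Then $F_1$ and $F_2$ satisfy the hypotheses of Lemma 5.1, have degree at most 8, and have bounded coefficients.

Define $F_3$ by

$$\lambda^0_1F_1+\lambda^0_2F_2+\lambda^0_3F_3=\tfrac12\|x\|^2.$$

This identity confines $\mathcal L$ to the ball of radius $\|x_0\|$. It also gives $y_k=s_k$, so (3.3) yields $U_k=I$ for all $k$.

We claim that $F_3$ changes none of the values $H(x_k,d)$, $d\in\{p_k,d_k,p_{k-1},d_{k-1}\}$, used in Lemma 5.1. Consider first the pair $(X_2,p_1)$. Both $\langle X_2,E_1\rangle$ and $\langle\nabla F_1(X_2),E_1\rangle$ tend to zero, while $\langle\nabla F_2(X_2),E_1\rangle=h_*$ has a positive limit. So $\langle\nabla F_3(X_2),E_1\rangle<0<h_*$.

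For all the other pairs, $\langle\nabla F_i(x_k),d\rangle=O(\varphi^2)$ for $i=1,2$. It therefore suffices to show that $\langle x_k,d\rangle\le-c\varphi$. At the first two points this holds because $\langle x_0,E_0\rangle$, $\langle x_1,E_0\rangle$, $\langle x_1,E_1\rangle$ and $\langle x_1,z\rangle$ have negative limits. On the spiral, the inner products of $X_k$ with $P_k$, $P_{k-1}$, $D_k$ and $D_{k-1}$, divided by $\varphi b^{4k}$, are independent of $k$ and tend to $-50$, $-50$, $-66$ and $-16$. This proves the claim.

In each of the first two steps, $\|x\|^2/2$ decreases by at least a constant, while $\Delta_k$ and the changes of $F_1,F_2$ are $O(\varphi)$. On the spiral it decreases by $(1-b^2)b^{2k}\ge c\varphi^2$, while those quantities are $O(\varphi^3)$. Hence $F_3$ also satisfies (2.3).

The run of Lemma 5.1 is thus a run for $(F_1,F_2,F_3)$, and $\gamma_k\ge c\varphi$ for $k\le N$. Take $\varphi=2\tau/c$. □

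This family is bounded in every $C^\nu$ norm on bounded sets. So the exponent 2 cannot be lowered in the uniform bounds of Theorem 4.2, either for polynomial or for $C^\infty$ problems. On the spiral $\alpha_k=\varphi/(Q_0b^{2k})=O(\tau)$, so no positive lower bound on the step lengths holds uniformly over this class.

### 5.3. Problems of finite smoothness

**Theorem 5.2.** *Let $K=\mathbb R^2_+$, $\rho<1/2$, $\eta\le1$ and $m_L=m_U=1$, and let $\nu\ge2$ be an integer. There are $B,c>0$ with the following property. For every sufficiently small $\tau$, there is a smooth map $F:\mathbb R^{2\nu+4}\to\mathbb R^2$ whose value at the origin and derivatives of orders $1,\dots,\nu$ are bounded by $B$, a starting point with $\mathcal L\subset\{\|x\|\le B\}$, and a run with strong Wolfe steps for which*

$$T_\tau\ge c\tau^{-3}.$$

*Proof.* We repeat the spiral above many critical points of a function of $2\nu$ additional variables. Let $\varphi=4^{-\nu L}$ for a large integer $L$.

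*Step 1: the additional variables.* For an integer $0\le j<1/\varphi$, write

$$j\varphi=\sum_{l=1}^Lj_l4^{-\nu l},\qquad j_l\in\{0,\dots,4^\nu-1\}.$$

Let $[j_l]\in\{0,1\}^{2\nu}$ be the vector of binary digits of $j_l$. Put $Y(j_1,\dots,j_l)=\sum_{i\le l}4^{-i}[j_i]$ and $Y_j=Y(j_1,\dots,j_L)$. Distinct points of level $l$ are at least $4^{-l}$ apart in the maximum norm. In particular, the $Y_j$ are $\varphi^{1/\nu}$-separated.

Take a smooth cutoff $\vartheta$ that equals 1 on $\{\|Y\|_\infty\le2/5\}$ and is supported in $\{\|Y\|_\infty<1/2\}$. Define

$$h(Y)=\sum_{l=1}^L\ \sum_{j_1,\dots,j_l}j_l\,4^{-\nu l}\,\vartheta\big(4^l(Y-Y(j_1,\dots,j_l))\big).$$

Cutoffs of the same level have disjoint supports. Since $\frac14+\frac18<\frac25$, each cutoff of level $l+1$ is supported in the interior of the set where its parent equals 1. Near any point, therefore, at most one term is nonconstant. It follows that $h$ is bounded in $C^\nu$ independently of $L$, and that $h=j\varphi$ near $Y_j$.

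*Step 2: the itinerary.* Let $x'=X_N+20D_N/\|D_N\|$. Choose $p'\in\mathbb R^4$ orthogonal to $D_N$ with $\|p'\|=16\gamma_0$. If both objectives have gradient $-p'$ at $x'$, then (5.1) gives a direction $d'=p'+|\beta|D_N$. It is accepted, since $\langle p',d'\rangle=\|p'\|^2$. Let $x''=x'+d'/\|d'\|$.

For each even $j$ with $j+2<1/\varphi$, we prescribe the following points, in this order.

| Point | Negative gradient of both objectives | Value of both objectives |
|---|---|---|
| $(x_0,Y_j)$ | $(\gamma_0E_0,0)$ | $(2-4j)M_0\varphi$ |
| $(x_1,Y_j)$ | $(\gamma_0E_1,0)$ | $(1-4j)M_0\varphi$ |
| $(x',Y_j)$ | $(p',0)$ | $(-1-4j)M_0\varphi$ |
| $(x'',Y_j)$ | norm $8\gamma_0$, towards the next point | $(-2-4j)M_0\varphi$ |
| $(x'',Y_{j+1})$ | norm $4\gamma_0$, towards the next point | $(-3-4j)M_0\varphi$ |
| $(x_0,Y_{j+1})$ | norm $2\gamma_0$, towards $(x_0,Y_{j+2})$ | $(-4-4j)M_0\varphi$ |

The spiral $(X_2,Y_j),\dots,(X_N,Y_j)$ is traversed between the second and third rows.

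*Step 3: the objectives.* Let $\vartheta_0$ be a smooth cutoff on $\mathbb R^4$ that equals 1 for $\|x\|\le2$ and 0 for $\|x\|\ge3$. Start from the functions

$$\vartheta_0(x)f_i(x)-4M_0h(Y),\qquad i=1,2.$$

The tabulated points have $\|x\|>6$ and are $\varphi^{1/\nu}$-separated. At each of them, the required values and gradients differ from those of these functions by $O(\varphi)$. Correct them by adding affine functions of size $O(\varphi)$ multiplied by rescaled cutoffs of radius $\varphi^{1/\nu}/3$. The corrections have disjoint supports, vanish near the spirals, and are bounded in $C^\nu$.

Finally, add to both objectives a fixed smooth function that vanishes on a large ball containing all prescribed points, tends to infinity, and has bounded derivatives of orders $1,\dots,\nu$. The resulting map $F$ satisfies the stated bounds.

*Step 4: the run.* The metric is the identity because $m_L=m_U=1$. Suppose that the method is at $(x_0,Y_j)$ with $d=p$. Since $\nabla h(Y_j)=0$, Lemma 5.1 takes it to $(X_N,Y_j)$. By the choice of $x'$ and $x''$, it can continue to $(x',Y_j)$ and then to $(x'',Y_j)$.

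At the points in the last three rows, and at $(x_0,Y_{j+2})$, the new gradient is orthogonal to the previous $p$ and $d$, and its norm is half that of the previous $p$. Formula (5.1) gives $\beta=0$ at each of these points. The method therefore follows the table and arrives at $(x_0,Y_{j+2})$ with $d=p$.

Each step outside Lemma 5.1 has bounded length and $\Delta_k=O(\varphi)$, with a constant independent of $M_0$. It decreases both objectives by at least $M_0\varphi$. So (2.3) holds if $M_0$ is large.

The run completes at least $c/\varphi$ spirals, with $\gamma_k\ge c\varphi$ throughout. Hence $T_\tau\ge c\varphi^{-3}$ whenever $\tau<c\varphi$. Taking the largest $L$ that satisfies this inequality proves the theorem. □

## 6. Conclusions

On a bounded level set, DVM-R3TCG needs neither a Lipschitz Jacobian nor a polyhedral cone to produce a $K$-critical accumulation point, and its complexity can be bounded without any hypothesis on the Wolfe step lengths. The bound is $O(\tau^{-3})$ for Lipschitz Jacobians. It is $O(\tau^{-2})$ if, in addition, the objective is semialgebraic and the cone is polyhedral. For $\rho<1/2$ and $\eta\le1$, both exponents are attained over bounded classes of problems.

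The example for the exponent 3 uses the identity metric, and we have not extended it to $m_L<m_U$. The exact exponent for $C^\nu$ problems with $n<2\nu+4$ is also left open. Our results concern the first iterate that meets a tolerance and do not assert that $\|p_k\|\to0$ along the whole sequence.
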